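# The Market Discovery Algorithm Can Generate Factorially Many Significant Customer Types

Claude

*Autonomous unpublished manuscript*

We study how many iterations the market discovery algorithm of van Ryzin and Vulcano (2015) can take to estimate a rank-based choice model. We consider uncensored demand, an independent demand start, exact solution of both subproblems, and the likelihood ratio stopping rule. With $n$ products and $T$ transactions, simple counting shows that the algorithm accepts $O(n!)$ types and $O(T\ln n)$ types. We prove that the exponent of each bound is optimal. First, we construct a market with $O(n^5)$ customer types and offer sets of at most five products. On a sufficiently large random sample from this market, the algorithm accepts $(n!)^{1-o(1)}$ types with high probability. Second, we construct deterministic data sets with $O(\ln^2T)$ products and distinct transactions on which it accepts $T^{1-o(1)}$ types. Both results hold however ties are broken.

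*Keywords*: demand estimation; rank-based choice models; column generation; worst-case analysis

## 1. Introduction

A seller of substitutable products needs to know what customers buy when their favorite product is unavailable. Rank-based choice models describe this behavior by a probability mass function (pmf) over preference lists, or *customer types*. They cover all random utility models, but the number of types is factorial in the number of products.

The market discovery (MD) algorithm of van Ryzin and Vulcano (2015) was designed to avoid enumerating these types. It fits a small set of types by maximum likelihood, uses the dual solution to find a promising new type, and refits. It stops when the new type fails a likelihood ratio test. In their experiments only a few types are added before this happens. Their convergence guarantee, however, rests only on the finiteness of the set of types.

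There are reasons to hope for a much better guarantee. The number of types needed to maximize the likelihood is at most one more than the number of distinct transactions. The algorithm keeps every type it finds and reoptimizes all their probabilities. Moreover, the test rules out long sequences of negligible improvements. One might therefore expect polynomially many iterations, at least when the discovery subproblem is solved exactly and the data come from a market with few types.

In this paper, we show that no such guarantee holds. We construct a market with polynomially many types, observed through offer sets of at most five products. Given a large enough random sample, MD with an independent demand start and exact subproblem solutions accepts at least
$$\frac{n!}{(c_0\ln n)^n}=(n!)^{1-o(1)}$$
types with high probability, where $c_0$ is an absolute constant. Every one of them maximizes the discovery objective when it is found, and every one passes the test.

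That example uses a very large sample, so we also study the dependence on the number of transactions $T$. The test limits the algorithm to $O(T\ln n)$ types. A second, deterministic construction makes it accept $T^{1-o(1)}$ types, although $O(\ln^2T)$ types suffice to maximize the likelihood.

Both examples make the dual variables behave like the digits of a counter. Each time a high digit advances, the information accumulated in the lower digits is erased, and the algorithm rebuilds it with new types.

We discuss earlier work in §2 and specify the algorithm in §3. The counter is developed in §4. The factorial bound is presented in §5 and the bound in terms of $T$ in §6, followed by conclusions in §7. Proofs are collected in the appendix.

## 2. Literature Review

Rank-based models go back to Block and Marschak (1960). Farias et al. (2013) use them for robust revenue prediction, and van Ryzin and Vulcano (2015) estimate them by maximum likelihood. The latter authors prove that the type discovery subproblem is NP-hard. Subsequent work accelerates individual iterations through an expectation–maximization method (van Ryzin and Vulcano 2017), branch-and-cut (Méndez-Díaz et al. 2019), and dynamic programming (Costa et al. 2026). Our results concern the number of iterations, so they apply however quickly each iteration is solved.

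Column generation of this kind is a fully corrective Frank–Wolfe method (Holloway 1974). Jagabathula and Rusmevichientong (2019) and Ho-Nguyen and Kılınç-Karzan (2021) apply Frank–Wolfe methods to choice estimation. Zhao and Freund (2023) analyze such a method for a class of objectives that contains our log-likelihood. In our setting their bound is $O((\Delta_0+T)\ln\Delta_0+T^2/\Delta)$ iterations to reduce the optimality gap from $\Delta_0$ to $\Delta$. It is polynomial in the sample size, rather than in the number of products or distinct transactions.

The standard lower bounds for these methods show that every good solution needs many columns (Jaggi 2013, Klein and Young 2015). By Carathéodory's theorem, such arguments cannot go beyond the dimension plus one. The closest earlier result that we know of is due to De Loera et al. (2020). They show that Wolfe's minimum-norm-point method takes exponential time under the minimum-norm insertion rule. In their example, a short list of points repeatedly leaves and reenters the working set. MD never discards a type, so here each iteration must produce a new one. That type must also maximize the reduced cost and give a significant gain.

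Making an algorithm replay a smaller instance is an idea of Klee and Minty (1972), also used by De Loera et al. (2020). Explicit counters appear in lower bounds for simplex pivoting rules (e.g., Friedmann et al. 2011). Our use of a slightly perturbed uniform population to realize a prescribed pattern is in the spirit of McGarvey (1953). What we add is a counter with $(n!)^{1-o(1)}$ states that is driven by the likelihood of a correctly specified choice model.

## 3. Problem Description

### 3.1. Model Basics

There are $n$ products and a no-purchase option $0$. The latter is always available and is omitted when we write offer sets. A customer type $\sigma$ is a nonempty ordered list of distinct products. When offered $S$, the customer chooses $\sigma[S]$, the first product on her list that belongs to $S$. If there is none, then $\sigma[S]=0$. A pmf $\mathbf x$ on types gives the choice probabilities
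$$p(j\mid S)=\sum_{\sigma:\,\sigma[S]=j}x_\sigma .$$
The *independent demand model* consists of the singleton types $(1),\dots,(n)$.

Demand is uncensored, so periods without arrivals can be discarded. The data consist of $T$ transactions, of which $N(j,S)$ have offer set $S$ and outcome $j\in S\cup\{0\}$. A *distinct transaction* is a pair $(j,S)$ with $N(j,S)>0$. Type $\sigma$ is *compatible* with it if $\sigma[S]=j$. We assume that every transaction is compatible with some singleton. The log-likelihood is
$$\mathcal L(\mathbf x)=\sum_{j,S}N(j,S)\ln p(j\mid S).$$

### 3.2. Formulation of the Algorithm

MD maintains a *pool* of types, initially the singletons. Let $\mathbf x$ maximize $\mathcal L$ over pmfs on the pool. Define the dual variables and reduced costs by
$$\mu(j,S)=\frac{N(j,S)}{p(j\mid S)},\qquad R(\sigma)=\sum_S\mu(\sigma[S],S)-T,$$
with $\mu(j,S)=0$ when $N(j,S)=0$. The optimality conditions are
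$$R(\sigma)\le0\ \text{ for every $\sigma$ in the pool, with equality if }x_\sigma>0. \tag{1}$$

The algorithm finds a type that maximizes $R$, adds it to the pool, and refits. The type is *accepted* if the log-likelihood increases by more than $\tau=1.921$, which is half the critical value used by van Ryzin and Vulcano (2015, §4.3.3). Otherwise the algorithm stops.

Those authors also allow other initial pools, inexact discovery, and a cap on the number of iterations. Throughout this paper, MD means the version just described, with ties broken arbitrarily.

### 3.3. Basic Properties

The following bounds are the benchmarks for our examples.

**Proposition 1.** *MD accepts at most $\min\{e\cdot n!,\ (T\ln n)/\tau\}$ types.*

We need two further facts. Say that product $j$ is *displaced* in $S$ under $\sigma$ if $j\in S$ is on the list $\sigma$ but $\sigma[S]\ne j$. Let $\theta=T-\sum_S\mu(0,S)$.

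**Lemma 1.** *For every product $j$,*
$$R((j))=-\theta+\sum_{S\ni j}\big(\mu(j,S)-\mu(0,S)\big). \tag{2}$$
*If $\sigma$ lists the set of products $C$, then*
$$R(\sigma)=\sum_{j\in C}R((j))+(|C|-1)\theta+\sum_{(j,S):\ j\text{ displaced in }S}\big(\mu(0,S)-\mu(j,S)\big). \tag{3}$$

The second fact is a standard line search estimate.

**Lemma 2.** *Suppose that every distinct transaction occurs at least $h$ times, and that $R(\sigma)\ge\rho T$ with $0<\rho\le1$. Then adding $\sigma$ increases the maximized log-likelihood by at least $h\rho^2/8$.*

## 4. A Counter for Column Generation

### 4.1. Addresses and Resources

Fix positive integers $m$ and $B$. The counter has levels $1,\dots,m$, each holding a digit in $\{0,\dots,3B\}$. A digit vector $d$ is an *address* with *pointer* $i$ if

- $d_i$ is not a multiple of three,
- $d_k$ is a multiple of three for all $k>i$, and
- $d_k=3B$ for all $k<i$.

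Addresses are ordered lexicographically, with level $m$ most significant. Their number is
$$J=\sum_{i=1}^m2B(B+1)^{m-i}=2\big((B+1)^m-1\big)\ge(B+1)^m. \tag{4}$$

There are $2mB$ *resources* $(k,s,c)$, where $k$ is a level, $0\le s<B$, and $c\in\{1,2\}$. We use two schemes for assigning resources to the digit at level $k$.

In the *simple scheme*, digit $3s$ with $s<B$ uses $(k,s,1)$ and $(k,s,2)$. Digit $3s+c$ uses only $(k,s,c)$, and digit $3B$ uses nothing. In the *nested scheme*, the digits $3s$, $3s+1$, and $3s+2$ also use every resource $(k,t,c')$ with $t>s$.

Let $E(d)$ be the set of resources used by the digits of $d$. If $d$ has pointer $i$ and $d_i=3s+c$, its *key* is the resource $(i,s,c)$.

In our examples, types encode addresses. The reduced cost of such a type is essentially a nominal value minus
$$w(d)=\sum_{e\in E(d)}w_e,$$
where $w_e\ge0$ is a price determined by the current fit. Nominal values are close to one another and decrease along the order of addresses. When an address enters the pool, refitting removes its positive reduced cost by raising the price of its key.

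**Illustrative Example.** Take $m=2$ and $B=1$. Write $a_1,a_2$ for the resources of level 1 and $b_1,b_2$ for those of level 2. Table 1 shows an idealized run. After each step, prices are the smallest that cover the nominal values of all pooled addresses, with priority given to keeping the level 2 prices low.

**Table 1. An Idealized Run of the Counter**

| Step | $(d_2,d_1)$ | Resources | Nominal value | Prices of $a_1,a_2,b_1,b_2$ afterward |
|---|---|---|---|---|
| 1 | (0, 1) | $a_1,b_1,b_2$ | 15 | 15, 0, 0, 0 |
| 2 | (0, 2) | $a_2,b_1,b_2$ | 14 | 15, 14, 0, 0 |
| 3 | (1, 3) | $b_1$ | 13 | 2, 1, 13, 0 |
| 4 | (2, 3) | $b_2$ | 12 | 0, 0, 13, 12 |
| 5 | (3, 1) | $a_1$ | 11 | 11, 0, 13, 12 |
| 6 | (3, 2) | $a_2$ | 10 | 11, 10, 13, 12 |

Steps 3 and 4 together overcharge the first two addresses, so the level 1 prices return to zero. At each step the next address uses only free resources, and hence has the largest reduced cost.

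### 4.2. The Reset Property

The next lemma shows that this behavior is general and tolerates small errors.

**Lemma 3.** *Fix either scheme, an address $d$, and a set of addresses earlier than $d$, called active. Let $w_e\ge0$, $\beta>0$, and $0\le\delta<\beta/(8mB)$. Suppose that*

(i) *$w(d')\ge\beta$ for every address $d'<d$;*

(ii) *$w(d')\le3\beta/2$ for every active address $d'$;*

(iii) *$w_e\le\delta$ unless $e$ is the key of an active address.*

*Then $w_e\le\delta$ for every $e\in E(d)$.*

In both applications, an address is active when its type has positive probability in the current fit. Conditions (i) and (ii) then follow from (1).

## 5. A Market with Factorially Many Discoveries

Our main result concerns a correctly specified model. Transactions are sampled independently. In each, an offer set is drawn from a fixed distribution, and a customer is drawn independently from a fixed market.

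**Proposition 2.** *There is an absolute constant $c_0$ with the following property. For every sufficiently large $n$, there exist a market with $n$ products and $O(n^5)$ customer types, a distribution on offer sets of at most five products, and a number $T_0\le2^{n^{c_0}}$ such that, on a sample of any size $T\ge T_0$, MD accepts at least*
$$\frac{n!}{(c_0\ln n)^n}$$
*types with probability at least $1-\exp(-T/T_0)$.*

The sample has $O(n^5)$ distinct transactions. At $T=T_0$, its table of counts can be written with polynomially many bits.

### 5.1. Encoding Addresses by Rankings

To reach the exponent $1-o(1)$, almost every product must carry its own digit, and each digit must take $n^{1-o(1)}$ values. We represent a digit by the position of one product along a sequence of reference products shared by all levels.

Set $B=\lfloor n/\ln n\rfloor$, $g=\lfloor\sqrt{n-6B}\rfloor-1$, and $m=g^2$. The products are a special product $z$, the $2B$ *rare* products $r_{s,c}$ for $0\le s<B$ and $c\in\{1,2\}$, and a set $U$ of *common* products. The set $U$ consists of

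- $m$ *digit products* $v_1,\dots,v_m$,
- $4B$ *posts* $\ell_{s,c}$ and $\ell'_{s,c}$,
- two families of $g$ *markers* each, and
- enough further products to bring the total to $n$.

Fix a bijection between the $m$ levels and the pairs containing one marker from each family.

For a ranking $\pi$ of all of $U$, write $j\prec j'$ if $j$ precedes $j'$, and define
$$d_k(\pi)=\sum_{s,c}(3-c)\,\mathbf 1\{\ell_{s,c}\prec v_k\}.$$
Call $\pi$ *valid* if the following conditions hold.

(a) Each $\ell_{s,c}$ immediately precedes $\ell'_{s,c}$, and $\ell_{s,c}\prec\ell_{t,c'}$ whenever $s<t$.

(b) No marker lies between two nonmarkers, and exactly one marker of each family precedes $\ell_{0,1}$.

(c) The vector $d(\pi)$ is an address whose pointer is the level named by those two markers.

Every address is represented by a valid ranking. To build one, arrange the posts in blocks of increasing $s$. For digit $3s$, place $v_k$ just before block $s$, and for digit $3B$, place it after the last block. For the single digit of the form $3s+c$, order block $s$ as
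$$\ell_{s,3-c},\ \ell'_{s,3-c},\ v_i,\ \ell_{s,c},\ \ell'_{s,c}.$$
Put the two markers of level $i$ first. Finish with the remaining nonmarkers and then the remaining markers.

A *valid type* lists all $n$ products, induces a valid ranking $\pi$ of $U$, and has $\ell_{s,c}\prec r_{s,c}\prec\ell'_{s,c}$ for all $s,c$. Its address is $d=d(\pi)$. By (a), under the nested scheme,
$$v_k\prec r_{s,c}\quad\Longleftrightarrow\quad(k,s,c)\in E(d). \tag{5}$$

We next find a population that favors valid rankings in the order of their addresses. Let
$$\operatorname{val}(d)=\sum_{k=1}^m(3B+1)^{k-1}d_k,\qquad\Gamma=(3B+1)^m.$$
Thus $\operatorname{val}$ is strictly increasing and takes integer values in $[0,\Gamma-1]$. Let $A$ be the matrix with one column for each ranking $\pi$ of $U$, one row for each pair $(j,S)$ with $j\in S\subseteq U$ and $2\le|S|\le5$, and entries $\mathbf 1\{\pi[S]=j\}$.

**Lemma 4.** *There exist a nonnegative measure $\nu$ on the rankings of $U$ with total mass $|\nu|\in[1/2,3/2]$, and a number $\gamma$ with $2^{-n^{O(1)}}\le\gamma\le1/\Gamma$, such that*
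$$2n\,(A^{\mathsf T}A\nu)(\pi)=\text{constant}-\gamma F(\pi).$$
*Here $F(\pi)=\operatorname{val}(d(\pi))$ if $\pi$ is valid, and $F(\pi)\ge\Gamma$ otherwise.*

### 5.2. The Market and the Offer Sets

For a sufficiently large absolute constant $c_1$, let
$$M=\lceil n^{c_1}/\gamma\rceil,\qquad\omega=M^{-mB},\qquad\varepsilon=\omega^4.$$
Put $u_j=1/(2n)$ for common products and $u_j=\omega$ for rare products. Let $u_z=1-\sum_{j\ne z}u_j$, which lies in $[1/3,2/3]$ for large $n$.

The market is a small perturbation of independent demand with probabilities $u_j$. Each ranking $\pi$ of $U$ has probability $\varepsilon\nu(\pi)$. Each of the types $(\ell_{s,c},r_{s,c})$ and $(r_{s,c},\ell'_{s,c})$ has probability $\varepsilon$. For $j\ne z$, the singleton $(j)$ receives the probability that makes the total probability of types listing $j$ equal to $u_j$. The singleton $(z)$ receives the rest.

Offer sets are drawn with probabilities proportional to the weights in Table 2.

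**Table 2. Offer Sets for Proposition 2**

| Offer set $S$ | Weight $q_S$ | Role |
|---|---|---|
| $\{j\}$, $j\ne z$ | $1/\varepsilon$ | Fixes the share of customers who list $j$ |
| $\{z\}$ | $1$ | Rewards complete lists |
| Any two to five common products | $1$ | Orders the addresses |
| $\{\ell_{s,c},r_{s,c}\}$ | $\omega$ | Rewards $\ell_{s,c}\prec r_{s,c}$ |
| $\{r_{s,c},\ell'_{s,c}\}$ | $1$ | Rewards $r_{s,c}\prec\ell'_{s,c}$ |
| $\{v_k,r_{s,c}\}$ | $M^{-(k-1)B-s}$ | Prices resource $(k,s,c)$ |

These offer sets have $O(n^5)$ outcomes in total. By Carathéodory's theorem, some market with $O(n^5)$ types has exactly the same choice probabilities on them. This is the market of Proposition 2. Because it generates the same data, we may work with the description above.

The appendix shows that, with the stated probability, the first $J$ discoveries are valid types, one for each address in increasing order, and that all are accepted.

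## 6. Extension: Dependence on the Number of Transactions

The market of §5 separates consecutive resources by the large factor $M$, which requires a very large sample. A smaller separation suffices if resources are products. The price of a resource is then the slack in the optimality condition of its singleton type. It stays exactly zero until the probability of that singleton is exhausted. The resulting data sets are deterministic and are not presented as typical samples from a market.

**Proposition 3.** *For all positive integers $m$ and $B$, there is a data set with $n=m(2B+6)+1$ products, at most $4n$ distinct transactions, and*
$$(20B)^m\le T\le19200\,Bn^6(20B)^{m+1},$$
*on which MD accepts at least $2((B+1)^m-1)$ types.*

**Corollary 1.** *For an unbounded sequence of sample sizes $T$, there are data sets with $O(\ln^2T)$ products and distinct transactions on which MD accepts at least $T^{1-O(1/\ln\ln T)}$ types. After half of these acceptances, the log-likelihood is still at least $T^{1-O(1/\ln\ln T)}$ below its maximum. The maximum is attained by a pmf with $O(\ln^2T)$ types.*

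Thus the likelihood need not level off early. At this accuracy, full reoptimization improves on the bound of Zhao and Freund (2023) by at most a factor $T^{o(1)}$ in the worst case.

The construction uses the simple scheme. Level $k$ has $2B$ resource products $(k,s,c)$, four *flags* $f_{k,c},f'_{k,c}$ for $c=1,2$, and two *parking products*. Let $V$ be the set of all these products, and add one more product $z$.

Each digit $y$ at level $k$ has a *bundle* $C_k(y)$. For $0\le s<B$,
$$C_k(3s)=\{(k,s,1),(k,s,2)\},\qquad C_k(3s+c)=\{(k,s,c),f_{k,c},f'_{k,c}\}.$$
The bundle $C_k(3B)$ consists of the two parking products. Each digit $y<3B$ also has an identifying pair,
$$P_k(3s)=C_k(3s),\qquad P_k(3s+c)=\{(k,s,c),f_{k,c}\}.$$

Two products of the same level *conflict* unless some bundle contains both. A flag also conflicts with every nonparking product of a lower level. Conflict is symmetric, and there are no other conflicts.

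Let $H=20B$, $\Theta=2BH^{m+1}$, and $G=16n\Theta$. Put $a_v=H^k$ if $v$ is a resource of level $k$, and $a_v=H^{m+1}$ for all other $v\in V$. The data set consists of $600n^4$ copies of the following transactions:

1. For each $v\in V$, there are $a_v$ purchases of $v$ from the set $S_v$ consisting of $v$ and all products that conflict with it.
2. There are $\Theta$ purchases of $z$ from $\{z\}$.
3. For each $v\in V$, there are $G$ no-purchases from $\{v\}$.
4. For each level $k$ and digit $y<3B$, there are $(3B-y)H^k$ no-purchases from $P_k(y)$.

## 7. Conclusions

We have shown that the two counting bounds on market discovery have optimal exponents. With an independent demand start and exact subproblem solutions, the algorithm can accept $(n!)^{1-o(1)}$ types on large samples from a market with polynomially many types. On a different family of data sets, it can accept $T^{1-o(1)}$ types.

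These examples do not contradict the algorithm's good empirical record, since their transaction frequencies span many orders of magnitude. They do show that an explanation of that record needs more than correct specification, polynomially many true types, and small offer sets.

The obstacle is the rule used to select dual vectors. The dual estimation problem has one variable per distinct transaction, and type discovery is its separation problem. The ellipsoid method therefore approximates the optimal value to any fixed accuracy with a number of discovery calls polynomial in that dimension and $\ln T$ (Grötschel et al. 1988). It would be useful to find a practical variant of MD with a comparable guarantee.

We have not analyzed variants that discard types or add several at a time. We also leave open whether both bounds in Proposition 1 can be approached on a single family of data sets.

## Appendix. Proofs

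### A.1. Proofs for §3

**Proof of Proposition 1.** Accepted types are distinct, and there are $\sum_{i=1}^n n!/(n-i)!<e\cdot n!$ types. The uniform pmf on singletons has log-likelihood at least $-T\ln n$. Each acceptance adds more than $\tau$, and $\mathcal L\le0$. ∎

**Proof of Lemma 1.** By the definition of $\theta$,
$$R(\sigma)=-\theta+\sum_S\big(\mu(\sigma[S],S)-\mu(0,S)\big).$$
For a singleton this is (2). Sum (2) over $j\in C$ and subtract the result from the display. The terms for chosen products cancel, leaving (3). ∎

**Proof of Lemma 2.** Every distinct transaction is compatible with a type in the pool. Hence (1) gives $\mu(j,S)\le T$, that is,
$$p(j\mid S)\ge N(j,S)/T. \tag{6}$$
Let $t(j,S)=\mathbf 1\{\sigma[S]=j\}/p(j\mid S)-1\ge-1$, and write $R=R(\sigma)$. Summing over distinct transactions, we have $\sum Nt=R$ and
$$\sum Nt^2\le\frac Th(R+T)-2(R+T)+T\le\frac Th(R+T).$$
Move a fraction $\alpha=hR/(2T(R+T))\le1/2$ of the probability to $\sigma$. Since $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$, the gain is at least
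$$\alpha R-\alpha^2\frac Th(R+T)=\frac{hR^2}{4T(R+T)}\ge\frac{h\rho^2}8.\qquad∎$$

### A.2. Proof of Lemma 3

Suppose the conclusion fails. Among the resources in $E(d)$ with price above $\delta$, choose $e=(i,s,c)$ with $i$ largest. By (iii), $e$ is the key of an active address $d'<d$. Thus $d'_i=3s+c$, and all lower digits of $d'$ equal $3B$.

In both schemes, a digit that uses $e$ is at most $3s+c$. Therefore $d_l\le d'_l$ for all $l\le i$. It follows that the highest level $k$ at which $d$ and $d'$ differ satisfies $k>i$ and $d'_k<d_k$. Because $d_i<3B$, the pointer of $d$ is at most $i$. Hence both $d_k$ and $d'_k$ are multiples of three.

Set $t=d'_k/3$ in the simple scheme and $t=d_k/3-1$ in the nested scheme. In both cases $d'$ uses $(k,t,1)$ and $(k,t,2)$.

For $c'=1,2$, consider the address that agrees with $d$ above level $k$, has digit $3t+c'$ at level $k$, and has digit $3B$ below. It precedes $d$. Apart from $(k,t,c')$, all its resources belong to $E(d)$ and have level at least $k>i$. Their prices are therefore at most $\delta$. By (i),
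$$w_{(k,t,c')}\ge\beta-2mB\delta>3\beta/4,\qquad c'=1,2.$$
Thus $w(d')>3\beta/2$, contradicting (ii). ∎

### A.3. Proof of Lemma 4

We first define $F$. Let $F_1(\pi)$ be the sum of the following terms:

- the indicators of $\ell'_{s,c}\prec\ell_{s,c}$, and of $\ell_{s,c}\prec j\prec\ell'_{s,c}$ for every other $j\in U$;
- the indicators of $\ell_{t,c'}\prec\ell_{s,c}$ for $s<t$;
- the indicators of $j'\prec j\prec j''$ for markers $j$ and nonmarkers $j',j''$;
- for each family of markers, $(X-1)^2$, where $X$ is the number of its members that precede $\ell_{0,1}$.

Then $F_1$ is a nonnegative integer that vanishes exactly when (a) and (b) hold.

Let $I_k$ count the indices $s$ for which exactly one of $\ell_{s,1},\ell_{s,2}$ precedes $v_k$. Define
$$F_2=\sum_{i,k=1}^m\mathbf 1\{\text{both markers of level $i$ precede }v_k\}\,\phi_{ik},\qquad
\phi_{ik}=\begin{cases}3B-d_k,&k<i,\\1-I_k,&k=i,\\I_k,&k>i.\end{cases}$$
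For every ranking, $|F_2|\le3Bm^2$. Under (a) and (b), only the level $i$ named by the leading markers contributes. Moreover, $I_k\in\{0,1\}$ then indicates that $d_k$ is not a multiple of three. In that case $F_2$ is a nonnegative integer that vanishes exactly when (c) holds. Consequently,
$$F(\pi)=\operatorname{val}(d(\pi))+\Gamma\big(F_2+(3Bm^2+1)F_1\big)$$
has the required values.

Next, $F$ is a sum of terms of the following form. Each term has a center $j\in U$ and is an integer polynomial in at most four indicators $\mathbf 1\{j\prec j'\}$. The center of a betweenness condition is its middle product, the center of $(X-1)^2$ after expansion is $\ell_{0,1}$, and the centers in $F_2$ and $\operatorname{val}$ are the digit products. A nonconstant monomial satisfies
$$\prod_{j'\in Y}\mathbf 1\{j\prec j'\}=\mathbf 1\{\pi[Y\cup\{j\}]=j\},$$
so it is a row of $A$. The constant function one is the sum of the two rows of any pair. Thus $F=A^{\mathsf T}f$ for an integer vector $f$ with entries of magnitude at most $2^{n^{O(1)}}$.

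Let $A_1$ be a maximal linearly independent set of columns of $A$. Let $\xi$ be the vector $(A_1^{\mathsf T}A_1)^{-1}A_1^{\mathsf T}f$, extended by zeros to all columns. Then $A\xi$ is the orthogonal projection of $f$ onto the column space of $A$, so $A^{\mathsf T}A\xi=F$. Since $A$ has $O(n^5)$ rows, Cramer's rule gives $\|\xi\|_\infty\le2^{n^{O(1)}}$. Set
$$\gamma=\frac1{\Gamma\,|U|!\,(1+\|\xi\|_\infty)},\qquad\nu(\pi)=\frac1{|U|!}-\frac{\gamma}{2n}\,\xi(\pi).$$
Each value $|U|!\,\nu(\pi)$ lies in $[1/2,3/2]$. Finally, $A^{\mathsf T}A$ maps the uniform distribution to the constant function $\sum_S1/|S|$, which gives the stated identity. ∎

### A.4. Proof of Proposition 2

In Steps 1–6, $O(\cdot)$ hides factors bounded by a fixed polynomial in $n$ that does not depend on $M$. Choosing $c_1$ large therefore makes each $O(1/M)$ term smaller than any fixed multiple of $\gamma$.

Let $p^*$ denote the true choice probabilities, and let $p^0$ denote those of independent demand with probabilities $u_j$. Put $\bar q=\sum_Sq_S=O(1/\varepsilon)$. A tilde on $\mu$, $\theta$, or $R$ denotes multiplication by $\bar q/T$.

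**Step 1: The sample.** For every offer set in Table 2 and every outcome, $q_S\ge\omega$ and $p^*(j\mid S)\ge\omega/2$. Each pair $(j,S)$ thus has sampling probability at least $\omega^2/(2\bar q)\ge2\varepsilon^2$. By the multiplicative Chernoff bound, the inequality
$$\left|\frac{\bar q\,N(j,S)}{T\,q_S\,p^*(j\mid S)}-1\right|\le\varepsilon^4 \tag{7}$$
fails with probability at most $2\exp(-2\varepsilon^{10}T/3)$.

Take $T_0=\varepsilon^{-11}=M^{44mB}\le2^{n^{O(1)}}$. For $T\ge T_0$, a union bound shows that (7) holds for all pairs with probability at least $1-\exp(-T/T_0)$. We work on this event. In particular, all these counts are at least $\varepsilon^2T$.

We proceed by induction over addresses. Suppose that the pool consists of the singletons and one valid type for each address earlier than $d$. We show that the next discovery is a valid type with address $d$ and that it is accepted. Fix an optimal pmf on the pool, with choice probabilities $p$.

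**Step 2: The fit is close to independent demand.** Write $D_S(p^*\Vert p)$ for the Kullback–Leibler divergence on offer set $S$. Bounding it by the chi-squared divergence gives
$$\sum_Sq_SD_S(p^*\Vert p^0)=O(\varepsilon^2).$$
Indeed, $p^*=p^0$ on the sets $\{j\}$ with $j\ne z$ and on the sets $\{v_k,r_{s,c}\}$. Elsewhere, $q_S\le1$ and the probabilities differ by $O(\varepsilon)$. The only rare outcomes whose probabilities change are the purchases of $r_{s,c}$ from $\{\ell_{s,c},r_{s,c}\}$. Each contributes $\omega\cdot\varepsilon^2/\omega$.

Since $p^0$ is feasible for the pool, $\sum N\ln(p/p^0)\ge0$. By (6), every logarithm here has magnitude at most $2\ln(1/\varepsilon)$. Using (7), we obtain
$$\sum_Sq_SD_S(p^*\Vert p)\le\sum_Sq_SD_S(p^*\Vert p^0)+2\bar q\,\varepsilon^4\ln(1/\varepsilon)=O(\varepsilon^2).$$
Pinsker's inequality now gives
$$|p(j\mid S)-p^*(j\mid S)|=O(\varepsilon/\sqrt{q_S}). \tag{8}$$

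Let $\hat u_j$ be the fitted probability of the types that list $j$. Let $\Lambda$ be the total fitted probability of the valid types. Applying (8) to $\{j\}$ yields
$$\hat u_j=u_j+O(\varepsilon\omega^2),\qquad j\ne z. \tag{9}$$
For a pair $\{j,j'\}$ of common products, the fitted no-purchase probability is $1-\hat u_j-\hat u_{j'}+\Lambda$. The true one is $1-u_j-u_{j'}+\varepsilon|\nu|$. Hence $\Lambda=O(\varepsilon)$. Since $\sum_j\hat u_j=1+(n-1)\Lambda$, we also have
$$\hat u_z=u_z+(n-1)\Lambda+O(\varepsilon\omega^2). \tag{10}$$
Every singleton therefore has positive probability $\hat u_j-\Lambda$. By (1), $R((j))=0$ for all $j$.

**Step 3: Reduced costs.** Let $b(j,S)$ be the fitted probability that $j$ is displaced in $S$, and let $b(S)=\sum_{j\in S}b(j,S)$. Define $b^*$ in the same way for the market described in §5.2. Then
$$p(j\mid S)=\hat u_j-b(j,S),\qquad p(0\mid S)=1-\sum_{j\in S}\hat u_j+b(S),$$
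and analogous identities hold for $p^*$.

For an offer set with $|S|\ge2$ and a product $j\in S$, equations (7) and (9) give
$$\tilde\mu(0,S)-\tilde\mu(j,S)=q_S\left[\frac{b^*(S)-b(S)}{p^0(0\mid S)}+\frac{b^*(j,S)-b(j,S)}{u_j}\right]+O(\varepsilon\omega). \tag{11}$$
To check the error, write $\tilde\mu=q_S(1+(p^*-p)/p)+O(\varepsilon^4)$. Replacing the denominator $p$ by $p^0\ge\omega$ costs $O(\varepsilon^2/\omega^2)=O(\varepsilon\omega^2)$. The error in (9), divided by $p^0$, costs $O(\varepsilon\omega)$.

The true purchase probability from $\{z\}$ is $u_z+\varepsilon((|U|-1)|\nu|+4B)$. Because $z$ is offered only alone, (2) and (10) give
$$\tilde\theta=\tilde\mu(z,\{z\})-\tilde\mu(0,\{z\})=\varepsilon\theta_0+O(\Lambda+\varepsilon\omega),\qquad
\theta_0=\frac{(|U|-1)|\nu|+4B}{u_z(1-u_z)}\ge1.$$

The terms of (11) that involve $b$ are $O(\Lambda)$, except possibly $q_Sb(j,S)/\omega$ for a rare product $j=r_{s,c}$. There are three cases.

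- For $S=\{\ell_{s,c},r_{s,c}\}$, this term is $O(\Lambda)$ because $q_S=\omega$.
- For $S=\{r_{s,c},\ell'_{s,c}\}$, it is zero because valid types put $r_{s,c}$ first.
- For $S=\{v_k,r_{s,c}\}$, we call it the price $w_e$ of $e=(k,s,c)$.

By (5),
$$w_e=\kappa_e\Lambda_e,\qquad\kappa_e=M^{mB-(k-1)B-s}\ge M,$$
where $\Lambda_e$ is the fitted probability of the addresses that use $e$.

For a type $\sigma$ listing the set $C$, define its nominal value by
$$\Phi(\sigma)=(|C|-1)\theta_0+\sum_{(j,S):\ j\text{ displaced in }S}W(j,S),\qquad
W(j,S)=\frac{q_S}{\varepsilon}\left[\frac{b^*(S)}{p^0(0\mid S)}+\frac{b^*(j,S)}{u_j}\right].$$
The numbers $W(j,S)$ are nonnegative, are $O(1)$, and do not depend on the pool. Lemma 1 yields, uniformly over all types,
$$\tilde R(\sigma)=\varepsilon\Phi(\sigma)-\sum_{\substack{e=(k,s,c):\\ r_{s,c}\text{ displaced in }\{v_k,r_{s,c}\}}}w_e+O(\Lambda+\varepsilon\omega). \tag{12}$$
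For a valid type with address $d'$, the sum of prices is $w(d')$.

**Step 4: Nominal values.** Consider a type that lists all products and induces the ranking $\pi$ on $U$. For $S\subseteq U$, we have $b^*(j,S)=\varepsilon(|\nu|-(A\nu)(j,S))$, and every product of $S$ except $\pi[S]$ is displaced. By Lemma 4, these sets contribute
$$\text{constant}+2n(A^{\mathsf T}A\nu)(\pi)=\text{constant}-\gamma F(\pi)$$
to $\Phi$. The sets $\{v_k,r_{s,c}\}$ contribute zero. On $\{\ell_{s,c},r_{s,c}\}$, the order $\ell_{s,c}\prec r_{s,c}$ contributes one more than the reverse order. On $\{r_{s,c},\ell'_{s,c}\}$, the order $r_{s,c}\prec\ell'_{s,c}$ contributes $2n$ more than the reverse order.

If a type omits products, appending them preserves every displacement and raises $\Phi$ by at least $\theta_0\ge1$. Since $F\ge0$ and $\gamma\Gamma\le1$, there is a constant $\Phi_0$ such that
$$\begin{aligned}\Phi(\sigma)&=\Phi_0-\gamma\operatorname{val}(d')&&\text{if $\sigma$ is valid with address }d',\\ \Phi(\sigma)&\le\Phi_0-\gamma\Gamma&&\text{if $\sigma$ is not valid.}\end{aligned} \tag{13}$$
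Moreover, $\Phi_0\ge n-1$ and $\Phi_0=O(1)$.

**Step 5: Prices.** For an active address $d'$, equations (1) and (12) give $w(d')=O(\varepsilon)$. A resource with positive price is used by some active address, so $\Lambda_e=O(\varepsilon/\kappa_e)$ for every $e$. Every address uses a resource, and hence $\Lambda=O(\varepsilon/M)$. The error in (12) is therefore $O(\varepsilon/M)$.

Suppose that $e$ is not the key of an active address. Any active address that uses $e$ then has a key $e'$ with $\kappa_{e'}\ge M\kappa_e$. Thus
$$w_e\le\kappa_e\sum_{e':\ \kappa_{e'}\ge M\kappa_e}\Lambda_{e'}=O(\varepsilon/M).$$
This is condition (iii) of Lemma 3 with $\delta=O(\varepsilon/M)$.

Take $\beta=\varepsilon(\Phi_0-2)$. By (1), (12), and (13), every earlier address has $w(d')\ge\beta$. Every active address has $w(d')\le\varepsilon(\Phi_0+1)\le3\beta/2$, since $\Phi_0\ge8$. Lemma 3 applies and gives $w(d)=O(\varepsilon/M)$.

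**Step 6: The next discovery.** Every valid type with address $d$ now satisfies
$$\tilde R(\sigma)=\varepsilon\big(\Phi_0-\gamma\operatorname{val}(d)\big)+O(\varepsilon/M)\ge\varepsilon.$$
Invalid types and valid types with later addresses have reduced cost smaller by at least $\varepsilon\gamma-O(\varepsilon/M)>0$, by (12) and (13). A valid type with an earlier address has reduced cost within $O(\varepsilon/M)$ of that of a pooled type, and hence at most $O(\varepsilon/M)$. Thus every maximizer of $R$ is a valid type with address $d$.

For this type, $R/T\ge\varepsilon/\bar q\ge\varepsilon^3$. Lemma 2 with $h=\varepsilon^2T$ gives a gain of at least $\varepsilon^8T/8>\tau$. The type is accepted, which completes the induction.

**The count.** We return to the usual meaning of $O(\cdot)$. Since $m\ge n-6B-4\sqrt n$, equation (4) gives
$$\ln J\ge\big(n-O(n/\ln n)\big)(\ln n-\ln\ln n)\ge n\ln n-n\ln\ln n-O(n).$$
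The result follows from $n!\le n^n$. ∎

### A.5. Proof of Proposition 3

Replicating the data leaves the optimal pmfs unchanged and scales all reduced costs equally. We therefore work with one copy until the last step.

**Step 1: Conflict-free sets.** For an address $d$, let $C(d)=\bigcup_kC_k(d_k)$. This set is conflict-free and has $2m+1$ elements.

Conversely, a conflict-free subset of $V$ meets each level in a subset of a bundle, and it contains flags from at most one level. It thus has at most $2m+1$ elements. If equality holds, one level contains a bundle of size three, and the others contain bundles of size two. The levels below the flags must contain their parking bundles. The set is then $C(d)$ for some address $d$.

In this proof, a type is *valid with address $d$* if it lists exactly $C(d)\cup\{z\}$, in any order. Assume inductively that the pool consists of the singletons and one valid type for each address earlier than $d$. Fix an optimal pmf, and write $p_v=p(v\mid S_v)$ and $\mu_v=a_v/p_v$.

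**Step 2: Dual variables.** The singleton $(z)$ is compatible with all transactions in groups 2–4. Every other type lists some $v\in V$. It is therefore incompatible with the no-purchase from $\{v\}$, whose dual variable is at least $G$.

If $\sigma\ne(z)$ has positive probability, then $R(\sigma)\ge R((z))$. The purchases in group 1 that are compatible with $\sigma$ must then have dual variables totaling at least $G$. Multiplying by $x_\sigma$ and summing gives
$$G(1-x_{(z)})\le\sum_v\mu_vp_v=\sum_va_v\le nH^{m+1}.$$
Thus $x_{(z)}\ge1-1/(32B)$. Each dual variable in groups 2–4 lies between its count and $1+1/(31B)$ times its count. Also $R((z))=0$, so (2) gives $\theta=\mu(z,\{z\})\in[\Theta,1.04\Theta]$.

Let $\psi(C)$ be the sum of the dual variables of the identifying pairs contained in $C$. Group 4 has at most $18B^2H^m<\Theta/2$ transactions, so $0\le\psi(C)<\theta$.

Put $w_v=-R((v))\ge0$. By (2),
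$$G\le\mu_v+w_v=\theta+\sum_{S\ni v}\mu(0,S)\le1.1G. \tag{14}$$
For a type listing $C$, equation (3) becomes
$$R(\sigma)=(|C|-1)\theta+\psi(C)-\sum_{v\in C\cap V}w_v-\sum_{v\text{ displaced in }S_v}\mu_v. \tag{15}$$

**Step 3: Nominal values.** Set $\beta=(2m+1)\theta$. If $C$ contains two conflicting products, the later one, say $v$, is displaced in $S_v$. Then (14) and (15) give $R(\sigma)\le n\theta-G<0$. If $C$ is conflict-free but the type is not valid, then $|C|\le2m+1$ and $R(\sigma)<\beta$. A valid type with address $d'$ has
$$R(\sigma)=\beta+\psi(C(d'))-\sum_{v\in C(d')}w_v. \tag{16}$$

The values $\psi(C(d'))$ decrease strictly along the order of addresses. To see this, note that each bundle contains its own identifying pair, if it has one, and no other. Let $k$ be the highest level at which two addresses differ. Higher levels contribute equally. Level $k$ favors the earlier address by at least $(1-3/31)H^k$. All lower levels together contribute at most
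$$1.04\cdot3B\cdot\frac{H^k}{H-1}<0.2H^k.$$

**Step 4: Prices.** If $w_v>0$, then $x_{(v)}=0$. In that case $p_v$ equals the total probability of the addresses $d'$ with $v\in C(d')$, so one of them is active. Equation (16) gives $w_v\le\beta+\theta<0.1G$. Together with (14), this shows that for all $v\in V$,
$$\frac{a_v}{1.1G}\le p_v\le\frac{a_v}{0.9G}.$$

A valid type with pointer $i$ is compatible with the purchase of one of the $2B$ resources of level $i$. For $1\le k\le m+1$, the total probability of addresses with pointer below $k$ is therefore at most
$$\sum_{i<k}\frac{2BH^i}{0.9G}<\frac{0.12H^k}{G}<\frac{H^k}{1.1G}. \tag{17}$$
Taking $k=m+1$ shows that the singletons of flags and parking products have positive probability. Their prices are zero, so the sum in (16) equals $w(d')$.

An address that uses a resource $e$ of level $k$ either has key $e$ or has pointer below $k$. If $e$ is not the key of an active address, (17) forces $x_{(e)}>0$, and hence $w_e=0$.

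By (1) and (16), earlier addresses satisfy $w(d')\ge\beta$, and active ones satisfy $w(d')\le\beta+\theta\le3\beta/2$. Lemma 3 with $\delta=0$ gives $w(d)=0$.

**Step 5: The next discovery.** Valid types with address $d$ have reduced cost $\beta+\psi(C(d))$. Valid types with earlier addresses have nonpositive reduced cost, because (16) does not depend on the order of the list. All remaining types have smaller reduced cost by Step 3. Thus MD selects a valid type with address $d$.

One copy of the data has at most $nG=16n^2\Theta$ transactions, and $\beta\ge3\Theta$. Hence $R/T\ge1/(6n^2)$, a ratio unchanged by replication. With $h=600n^4$, Lemma 2 gives a gain of at least $600/288>\tau$. The type is accepted, and the induction is complete.

Finally, $H^m\le T\le600n^4\cdot16n^2\Theta$, which gives the stated bounds. The number of distinct transactions is $2(n-1)+1+3mB\le4n$. ∎

### A.6. Proof of Corollary 1

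Take $B=m$ in Proposition 3 and let $m\to\infty$. Then $\ln T=m\ln m+O(m)$ and $n=O(m^2)=O(\ln^2T)$. The number of accepted types is at least
$$m^m=T\exp(-O(m))=T^{1-O(1/\ln\ln T)}.$$
Each acceptance in the second half of the run still increases the log-likelihood by more than $\tau$, which proves the claim about the gap. The likelihood depends on at most $4n$ choice probabilities, so Carathéodory's theorem gives an optimal pmf with at most $4n+1$ types. ∎

## References

Block HD, Marschak J (1960) Random orderings and stochastic theories of responses. *Contributions to Probability and Statistics* (Stanford University Press), 97–132.

Costa L, Berbeglia G, Contardo C, Cordeau J-F (2026) Modern column generation for estimating single- and multi-purchase ranked list choice models. arXiv:2605.06948.

De Loera JA, Haddock J, Rademacher L (2020) The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM J. Comput.* 49(1):138–169.

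Farias VF, Jagabathula S, Shah D (2013) A nonparametric approach to modeling choice with limited data. *Management Sci.* 59(2):305–322.

Friedmann O, Hansen TD, Zwick U (2011) Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. *Proc. 43rd ACM Sympos. Theory Comput.*, 283–292.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin).

Holloway CA (1974) An extension of the Frank and Wolfe method of feasible directions. *Math. Programming* 6:14–27.

Ho-Nguyen N, Kılınç-Karzan F (2021) Dynamic data-driven estimation of nonparametric choice models. *Oper. Res.* 69(4):1228–1239.

Jagabathula S, Rusmevichientong P (2019) The limit of rationality in choice modeling: Formulation, computation, and implications. *Management Sci.* 65(5):2196–2215.

Jaggi M (2013) Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *Proc. 30th Internat. Conf. Machine Learning*, 427–435.

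Klee V, Minty GJ (1972) How good is the simplex algorithm? *Inequalities III* (Academic Press, New York), 159–175.

Klein P, Young NE (2015) On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* 44(4):1154–1172.

McGarvey DC (1953) A theorem on the construction of voting paradoxes. *Econometrica* 21(4):608–610.

Méndez-Díaz I, Vulcano G, Zabala P (2019) Analysis of a generalized linear ordering problem via integer programming. *Discrete Appl. Math.* 271:93–107.

van Ryzin G, Vulcano G (2015) A market discovery algorithm to estimate a general class of nonparametric choice models. *Management Sci.* 61(2):281–300.

van Ryzin G, Vulcano G (2017) An expectation-maximization method to estimate a rank-based choice model of demand. *Oper. Res.* 65(2):396–407.

Zhao R, Freund RM (2023) Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. *Math. Programming* 199:123–163.
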